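# A Simple Convergence Proof for Sparse Reconstruction Based on Difference of Two Norms

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wang's PGGS algorithm is a proximal gradient method for least squares with the penalty $\mu(\|x\|_1-\epsilon\|x\|_{\sigma_q})$. Its convergence to a stationary point was derived from the Kurdyka-Łojasiewicz theory of semi-algebraic functions. We give a short, self-contained proof under the same assumptions: fixed $q$, $\mu>0$, $0<\epsilon<1$, and step size $1/L$ with $L>\lambda_{\max}(A^TA)$. Near a cluster point, each step is a projection, in a suitable Euclidean norm, onto a line segment that ends at the cluster point. Hence the distance to that point cannot increase. The argument also shows that the limit is a local minimizer. As a supplement, we give brief proofs of Wang's two theorems on the $l_1$-$l_r$ model ($r>1$), correcting a sign in one of them.**

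***Index Terms*—compressed sensing, difference of convex norms, proximal gradient algorithm, $q$-term shrinkage operator, local minimizer**

## I. Introduction

Sparse reconstruction looks for a solution of $Ax=b$ with few nonzero entries, where $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$. Since the number of nonzeros is hard to minimize, it is usually replaced by a continuous penalty. Wang [12] proposed differences of two norms for this purpose. The principal model is

$$\min_{x\in\mathbb R^n}\ f(x):=\tfrac12\|Ax-b\|_2^2+\mu\big(\|x\|_1-\epsilon\|x\|_{\sigma_q}\big), \tag{1}$$

where $\mu>0$, $0<\epsilon<1$, and $\|x\|_{\sigma_q}$ is the sum of the $q$ largest numbers among $|x_1|,\dots,|x_n|$. The model is solved by proximal gradient steps with generalized $q$-term shrinkage (PGGS). The main convergence theorem [12, Theorem 2.5] says that, for a fixed step size $1/L$ with $L>\lambda_{\max}(A^TA)$, the *whole sequence* of iterates converges to a stationary point of (1).

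The difficulty is to exclude a continuum of cluster points. In [12] this is left to a theorem of Attouch, Bolte and Svaiter [3, Theorem 5.1]. That route needs the nonsmooth Kurdyka-Łojasiewicz (KL) inequality for semi-algebraic functions, followed by an estimate of the length of the trajectory.

Several related results avoid the KL inequality. Nakayama and Gotoh [9] show that cluster points of proximal gradient methods are directionally stationary. Amir, Basri and Nadler [2] show that such stationary points of the trimmed lasso are local minimizers. For convergence of the whole sequence, the closest works treat the iteration as a choice among finitely many maps, or branches:

- Tam [11] and Dao and Tam [6] prove convergence from a start near a point that is fixed by all branches admissible there.
- Alcantara and Lee [1, Theorem 4.4] allow any start, but assume that the iteration is single-valued at a cluster point.
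- Zaslavski [13] allows any start, but assumes that all branches have a common fixed point.

These hypotheses are not guaranteed for PGGS; see Example 2.4.

In this paper we prove Wang's theorem with no additional hypothesis, from two elementary inequalities. Several ingredients are borrowed. The norm we use comes from the surrogate functional of Daubechies, Defrise and De Mol [7]. The view of a proximal step as a projection onto a sublevel set is classical (see, e.g., [5]), and so are monotone-distance arguments for quasiconvex functions (see, e.g., [10]). Trapping the iterates near a cluster point is also the pattern of [1] and [13]. Our observation is that the projection argument needs convexity on just *one segment* per step, and that $f$ supplies this near every point, whether or not its entries are tied.

Section II states the two inequalities and the convergence theorem, and compares the proof with earlier ones. Section III, which is supplementary, treats the $l_1$-$l_r$ model. Section V holds all proofs, after the conclusion in Section IV.

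## II. Difference of $l_1$ and $l_{\sigma_q}$ norms

Throughout, $q\in\{0,\dots,n\}$, $\mu>0$, $\epsilon\in(0,1)$ and $L>\lambda_{\max}(A^TA)$ are fixed. No condition is imposed on $A$ or $b$.

### A. Algorithm framework

For a set $S$ of $q$ indices, let $w_i^S=\mu(1-\epsilon)$ if $i\in S$ and $w_i^S=\mu$ otherwise. Put

$$p(x):=\mu\big(\|x\|_1-\epsilon\|x\|_{\sigma_q}\big),\qquad p_S(x):=\sum_i w_i^S|x_i|.$$

Each $p_S$ is convex and $p\le p_S$, with equality at $x$ when $S$ indexes $q$ entries of $x$ of largest magnitude.

**PGGS algorithm:**

1. **Start:** Choose any $x^0\in\mathbb R^n$.
2. **For** $t=0,1,\dots$, set $y=x^t-\frac1LA^T(Ax^t-b)$. Sort $|y_{i_1}|\ge\dots\ge|y_{i_n}|$, breaking ties arbitrarily. With $S=\{i_1,\dots,i_q\}$, set

$$x_i^{t+1}=\operatorname{sign}(y_i)\max\{|y_i|-w_i^S/L,\ 0\},\qquad i=1,\dots,n. \tag{2}$$

The factor $1/L$ in the thresholds is required by the defining subproblem [12, (9)], but is missing from the algorithm box of [12]. Read literally, that box is (2) with $L\mu$ in place of $\mu$, and our results apply to it with the same replacement in (1).

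The matrix $M:=LI-A^TA$ is positive definite. We write $\langle u,v\rangle_M:=u^TMv$ and $\|u\|_M:=\langle u,u\rangle_M^{1/2}$. The first inequality says that PGGS is the proximal point method for $f$ in this norm.

*Lemma 2.1:* For all $t\ge0$ and $x\in\mathbb R^n$,

$$f(x^{t+1})+\tfrac12\|x^{t+1}-x^t\|_M^2\le f(x)+\tfrac12\|x-x^t\|_M^2. \tag{3}$$

This is a reformulation of [12, Proposition 2.4]. We reprove it by the usual rearrangement argument for sorted penalties; see [8] for thresholding with that wider class.

### B. Convergence result

The second inequality says that $f$ lies below all short chords issuing from a given point.

*Lemma 2.2:* For every $z\in\mathbb R^n$ there is $\delta>0$ such that, whenever $\|x-z\|_M<\delta$,

$$f\big((1-s)z+sx\big)\le(1-s)f(z)+sf(x),\qquad 0\le s\le1. \tag{4}$$

Together they give the main theorem.

*Theorem 2.3:* Let $q$, $\mu>0$, $\epsilon\in(0,1)$ and $L>\lambda_{\max}(A^TA)$ be fixed. For every starting point and every way of breaking ties, the PGGS sequence $\{x^t\}$ converges to a local minimizer $x^*$ of (1). In particular, $x^*$ is stationary: $0\in\partial f(x^*)$ for the Fréchet, limiting and Clarke subdifferentials.

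### C. Comparison with earlier proofs

Ties can occur at the limit, and the branches need not share a fixed point.

*Example 2.4:* Let $A=I_2$, $b=(4,5)^T$, $q=1$, $\mu=4$, $\epsilon=\frac12$ and $L=2$. Then $y=(x^t+b)/2$, and the two thresholds are $1$ and $2$. From $x^0=(3,1)^T$ we get

$$x^t=(2+2^{-t},\,1)^T\to(2,1)^T.$$

At the limit $y=(3,3)^T$, so the iteration has two possible outputs, $(2,1)^T$ and $(1,2)^T$. Moreover, the branches $S=\{1\}$ and $S=\{2\}$ are contractions with the distinct fixed points $(2,1)^T$ and $(0,3)^T$. Thus the hypotheses of [1, Theorem 4.4] and of [13] fail, and the limit cannot serve as the reference point of [6], [11].

The argument of [13] could be adapted to PGGS by summing a sufficient-decrease estimate, proving that the branches are nonexpansive, and separating the branches that fix a cluster point from those that do not. Our proof needs none of these steps. It also dispenses with the semi-algebraic geometry, subgradient bounds and length estimate behind [3], [12]. Beyond (3) and (4), it uses only that $f$ is continuous and has bounded sublevel sets. The KL route does yield finite length of the trajectory as well; this is not part of [12, Theorem 2.5], and we do not prove it.

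## III. Difference of $l_1$ and $l_r$ norms ($r>1$)

### A. Bound theory

The second model of [12] is motivated by the following bound [12, Theorem 3.1]. The case $r=2$ is due to Cai, Wang and Xu [4], and an analogue for exponents below one is [14, Lemma II.2].

*Theorem 3.1:* Let $r>1$. Suppose that $x$ has $k\ge1$ nonzero entries, whose smallest and largest magnitudes are $\alpha$ and $\beta$. Then

$$k^{1-\frac1r}\ge\frac{\|x\|_1}{\|x\|_r}\ge k^{1-\frac1r}-\frac{\tau_rk(\beta-\alpha)}{\|x\|_r},\qquad \tau_r:=r^{\frac1{1-r}}-r^{\frac r{1-r}}. \tag{5}$$

The function $\tau_r$ is increasing and concave, with limit $0$ as $r\to1^+$ and limit $1$ as $r\to\infty$.

*Remark 3.2:* The constant printed in [12] is $-\tau_r$, which is why it is described there as non-increasing and convex. With that sign, (5) fails whenever $\alpha<\beta$. Our proof replaces the extreme-point analysis of [12], [14] by one triangle inequality.

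### B. Algorithm framework and convergence result

Let $f_2(x):=\frac12\|Ax-b\|_2^2+\mu(\|x\|_1-\epsilon\|x\|_r)$ and

$$\varphi_g(x):=\tfrac12\|Ax-b\|_2^2+\mu\big(\|x\|_1-\epsilon\langle g,x\rangle\big).$$

In our notation, the majorized penalty algorithm of [12] is

$$x^{t+1}=\arg\min_x\big\{\varphi_{g^t}(x)+\tfrac12\|x-x^t\|_M^2\big\},\qquad g^t\in\partial\|x^t\|_r. \tag{6}$$

*Theorem 3.3:* Let $r>1$, $\mu>0$, $\epsilon\in(0,1)$ and $L>\lambda_{\max}(A^TA)$. Every sequence generated by (6) is bounded and satisfies

$$\tfrac L2\|x^t-x^{t+1}\|_2^2\le f_2(x^t)-f_2(x^{t+1}). \tag{7}$$

Each cluster point $x^*$ is stationary in the sense that

$$0\in A^T(Ax^*-b)+\mu\,\partial\|x^*\|_1-\mu\epsilon\,\partial\|x^*\|_r. \tag{8}$$

This is [12, Theorem 3.3], and (8) is the stationarity condition obtained in its proof. We include a condensed form of the standard majorization argument and claim no new idea for it.

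## IV. Conclusion

With fixed parameters $\mu>0$, $0<\epsilon<1$ and $L>\lambda_{\max}(A^TA)$, the convergence of PGGS reduces to a fact of plane geometry: projecting a point onto a segment does not increase its distance to an endpoint. The chord inequality that makes this fact applicable also shows that the limit is a local minimizer.

## V. Proofs

**Proof of Lemma 2.1**

Let $y$ and $S$ be as in step $t$. Coordinate by coordinate, the soft threshold (2) minimizes $\frac L2\|\cdot-y\|_2^2+p_S$.

Given $x$, permute its entries and change their signs to obtain $x'$ with $|x'_{i_1}|\ge\dots\ge|x'_{i_n}|$ and $x'_iy_i\ge0$ for all $i$. Then $p_S(x')=p(x)$ and $\|x'\|_2=\|x\|_2$. The rearrangement inequality gives $\langle x',y\rangle\ge\langle x,y\rangle$, so $\|x'-y\|_2\le\|x-y\|_2$. Since $p\le p_S$,

$$\tfrac L2\|x^{t+1}-y\|_2^2+p(x^{t+1})\le\tfrac L2\|x'-y\|_2^2+p_S(x')\le\tfrac L2\|x-y\|_2^2+p(x).$$

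This is (3), because the functions $\frac L2\|x-y\|_2^2$ and $\frac12\|Ax-b\|_2^2+\frac12\|x-x^t\|_M^2$ both have gradient $L(x-y)$ and hence differ by a constant. □

**Proof of Lemma 2.2**

Choose $\delta$ so small that, for $\|x-z\|_M<\delta$, every strict inequality $|z_i|>|z_j|$ persists as $|x_i|>|x_j|$. A set $S$ that indexes $q$ largest magnitudes of such an $x$ then does so for $z$ too. The convex function $\frac12\|A\cdot-b\|_2^2+p_S$ therefore majorizes $f$ and agrees with it at both $x$ and $z$. This gives (4). □

**Proof of Theorem 2.3**

Taking $x=x^t$ in (3) shows that $f(x^t)$ is non-increasing. Since $f(x)\ge\mu(1-\epsilon)\|x\|_1$, the sequence is bounded and has a cluster point $x^*$. By continuity, $f(x^*)\le f(x^t)$ for all $t$. Inequality (3) also gives

$$f(x)\le f(x^{t+1})\quad\Longrightarrow\quad\|x^{t+1}-x^t\|_M\le\|x-x^t\|_M. \tag{9}$$

Take $\delta$ from Lemma 2.2 with $z=x^*$, and suppose that $\|x^t-x^*\|_M<\delta/2$. By (9) with $x=x^*$ and the triangle inequality, $\|x^{t+1}-x^*\|_M<\delta$. By (4), we then have $f\le f(x^{t+1})$ on the whole segment $[x^{t+1},x^*]$. So, by (9) again, $x^{t+1}$ is the point of this segment nearest to $x^t$. Hence $\langle x^t-x^{t+1},x^*-x^{t+1}\rangle_M\le0$, and therefore

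$$\|x^{t+1}-x^*\|_M\le\|x^t-x^*\|_M.$$

Some iterate does lie within $\delta/2$ of $x^*$. By induction, $\|x^t-x^*\|_M$ is non-increasing from that iterate on. It tends to zero along a subsequence, so $x^t\to x^*$.

Letting $t\to\infty$ in (3) gives $f(x^*)\le f(u)+\frac12\|u-x^*\|_M^2$ for all $u$. For $\|x-x^*\|_M<\delta$ and $0<s\le1$, take $u=(1-s)x^*+sx$ and use (4) to obtain

$$0\le f(x)-f(x^*)+\tfrac s2\|x-x^*\|_M^2.$$

Letting $s\to0$ shows that $x^*$ is a local minimizer. By definition, $0$ is then a Fréchet subgradient of $f$ at $x^*$, and hence also a limiting and a Clarke subgradient. □

**Proof of Theorem 3.1**

Write the vector of nonzero magnitudes of $x$ as $z=\alpha\mathbf 1+(\beta-\alpha)u$ with $u\in[0,1]^k$. Let $m_r:=k^{-1/r}\|\cdot\|_r$, $m_1:=k^{-1}\|\cdot\|_1$ and $s:=m_r(u)\in[0,1]$. The triangle inequality and $u_i\ge u_i^r$ give, respectively,

$$m_r(z)\le\alpha+(\beta-\alpha)s,\qquad m_1(z)\ge\alpha+(\beta-\alpha)s^r.$$

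The function $s-s^r$ attains its maximum $\tau_r$ at $s=r^{1/(1-r)}$, and $m_1\le m_r$ by Hölder's inequality. Thus

$$0\le m_r(z)-m_1(z)\le(\beta-\alpha)\tau_r.$$

Multiplying by $k/\|x\|_r$ gives (5).

Next, $v:=(\ln r)/(r-1)$ decreases from $1$ to $0$ on $(1,\infty)$, by concavity of the logarithm. We have $\tau_r=(1-1/r)e^{-v}$, which gives the two limits. Its derivative $d\tau_r/dr=ve^{-v}/r$ is positive and decreasing, because $ve^{-v}$ increases with $v$ on $(0,1)$. □

**Proof of Theorem 3.3**

If $g\in\partial\|z\|_r$, then $\varphi_g\ge f_2$ and $\varphi_g(z)=f_2(z)$. The objective in (6) is $L$-strongly convex, since its quadratic part has Hessian $A^TA+M=LI$. Hence, for all $x$,

$$f_2(x^{t+1})+\tfrac L2\|x-x^{t+1}\|_2^2\le\varphi_{g^t}(x)+\tfrac12\|x-x^t\|_M^2. \tag{10}$$

Taking $x=x^t$ gives (7). Boundedness follows from $f_2(x)\ge\mu(1-\epsilon)\|x\|_1$.

Let $x^*$ be a cluster point, so that $f_2(x^*)\le f_2(x^t)$ for all $t$. The vectors $g^t$ lie in the unit ball of the dual norm, so $(x^t,g^t)\to(x^*,g^*)$ along a subsequence. Passing to the limit in the subgradient inequality gives $g^*\in\partial\|x^*\|_r$. Then (10) yields

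$$\varphi_{g^*}(x^*)=f_2(x^*)\le\varphi_{g^*}(x)+\tfrac12\|x-x^*\|_M^2\quad\text{for all }x.$$

Thus $x^*$ minimizes the convex function on the right, and its optimality condition gives (8). □
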